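\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Exceptional Times of Pairwise Appointed-time Observers:\\ Existence, Number and Total Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the preset times at which a pairwise appointed-time observer of an observable linear system fails to exist. The standard design uses two observers of order $d$, places all poles of one to the left of all poles of the other, and is guaranteed for almost all preset times. We relate the exceptions to $r=\rank[C^T~(CA)^T]-\rank C$. For any prescribed distinct real poles, suitable gains leave no exceptional time, and all gains do so if and only if $r=1$. For every plant with sufficiently large $r$, an open set of designs with real, stable and separated poles has at least $r^{c\log r}$ exceptional times, where $c>0$ is an absolute constant. For such poles the number is below $4^d$, and a bound $2^{d^{o(1)}}$ would imply that the permanent has no real determinantal representation of polynomial size. Without separation, every preset time can be exceptional although all poles are distinct. The distinct real poles that permit this are determined for $d=3$, the smallest possible order. For generic plants with $d\ge3$ and more than one third of the state measured, it follows that separation, as a condition on the ordering of the poles, can be relaxed by one interchange of adjacent poles and no further.
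\end{abstract}

\noindent\textit{Key words:} Appointed-time observer, pairwise observer structure, exceptional delay, pole separation, exponential sums

\section{Introduction}\label{s1}

The observer of \cite{luenberger} recovers the state of a linear system asymptotically. When stored data are available, the state can also be recovered exactly after a preset time [\cite{medvedev}]. The plant considered here is
\begin{equation}\label{model}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
where $x\in\R^n$ and $y\in\R^m$. Throughout, $(A,C)$ is observable, $C$ has full row rank, and $d=n-m\ge1$. A known feedthrough term can be subtracted from $y$.

A simple route to exact estimation is the pairwise structure of \cite{engel}. Two observers run in parallel, and their states at $t$ and $t-\tau$ are combined so that both initial errors cancel. The structure was carried over to nonlinear systems in \cite{menold} and to systems with unknown inputs in \cite{raff}. \cite{lv} built it from two observers of order $d$ and covered unknown inputs that also enter the output. The designs of \cite{engel} and \cite{lv} invert a matrix that depends on $\tau$. They assume that a vertical line separates the poles of the two observers, and they conclude from analyticity that the inverse exists for almost all $\tau>0$.

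Other work avoids this inverse by using a different estimator. \cite{mazenc} used the observability Gramian to remove an invertibility condition from single-delay designs, and \cite{pin} used modulation integrals with periodic rescaling. For estimators that use several delayed outputs, \cite{zhang} gave an explicit range of admissible delays.

These results leave open what the words ``almost all'' exclude. The question matters because $\tau$ is the quantity that the user appoints. We ask when the excluded times occur, how many there can be, and whether the separation of the poles is needed to keep them isolated. To our knowledge, these questions have not been studied.

We first show that, for distinct real poles, the answer to the first question depends only on
\[
r=\rank\begin{bmatrix}C\\CA\end{bmatrix}-m .
\]
Every plant admits gains for which all $\tau>0$ work. If $r=1$, all gains have this property. If $r\ge2$, any given $\tau$ fails for some gains.

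We then show that, with real separated poles, the relevant determinant can reproduce the sign changes of any determinant built from at most $r$ real exponential terms of rank one. A known lower bound for parametric shortest paths then gives $r^{\Omega(\log r)}$ exceptional times. Our upper bound is exponential in $d$. We do not close this gap, but we show that an upper bound $2^{d^{o(1)}}$ would separate the permanent from the determinant over $\R$.

Finally, we show that distinct poles cannot replace separated poles: a plant with five states and two outputs has a design with six distinct stable poles that fails for every $\tau$. We classify the distinct real poles that permit such a failure when $d=3$. For generic plants with $d\ge3$ and $m>n/3$, we find all orderings of distinct real poles that rule it out.

Section \ref{s2} reformulates the problem and treats the existence of exceptional times. Section \ref{s3} bounds their number. Section \ref{s4} studies total failure and gives examples, and Section \ref{s5} concludes the paper.

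\textit{Notations:} $\ee_j$ is the $j$-th unit vector, and $|Z|$ is the determinant of a square matrix $Z$. The $k$-th compound of $Z$ is the matrix of its $k\times k$ minors. We use the standard fact that the $k$-th compound of $e^{Z\tau}$ equals $e^{Z_k\tau}$, where the eigenvalues of $Z_k$ are the sums of $k$ entries of the eigenvalue list of $Z$.

\section{Existence of Exceptional Times}\label{s2}

\subsection{Problem Analysis}

Following \cite{lv}, consider the two observers
\begin{equation}\label{obs}
\dot v_i=M_iv_i+H_iy+T_iBu,\qquad T_iA-M_iT_i=H_iC,\qquad i=1,2,
\end{equation}
where $v_i\in\R^d$ and $[T_i^T~C^T]$ is invertible. Choose coordinates in which
\[
x=\begin{bmatrix}y\\ \xi\end{bmatrix},\qquad
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.
\]
Then $(A_{22},A_{12})$ is observable and $\rank A_{12}=r$. The invertibility requirement means that $T_i=X_i[L_i~I_d]$ with $X_i$ invertible. The first $m$ columns of the Sylvester equation define $H_i$, and the others state that
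\[
M_i=X_iF_iX_i^{-1},\qquad F_i=A_{22}+L_iA_{12}.
\]

We call $(L_1,L_2)$, or the resulting pair $(F_1,F_2)$, a \emph{design}. Its \emph{poles} are the eigenvalues of $F_1$ and $F_2$. They are \emph{separated} if every pole of $F_2$ has smaller real part than every pole of $F_1$. The design is \emph{admissible} if its poles have negative real parts and none is an eigenvalue of $A$.

In an admissible design the Sylvester equations have unique solutions. Moreover, $(M_i,H_i)$ is controllable, since a left eigenvector $z$ of $M_i$ with $zH_i=0$ would make $zT_i$ a left eigenvector of $A$ with the same eigenvalue. Hence an admissible design with separated poles meets all the requirements of \cite{lv}.

Define
\begin{equation}\label{delta}
\delta(\tau)=\left|e^{F_1\tau}-e^{F_2\tau}\right|,
\end{equation}
and call $\tau>0$ \emph{exceptional} if $\delta(\tau)=0$. The next lemma shows that the failure at such a time does not come from a particular formula for the estimate.

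\begin{lemma}\label{lem1}
If $\delta(\tau)\ne0$, then for $t\ge\tau$ the state $x(t)$ is a fixed linear function of the values of $v_1,v_2,y$ at $t$ and $t-\tau$. If $\delta(\tau)=0$ and $(A,B)$ is controllable, then no function of the values of $v_1,v_2,y,u$ at these instants equals $x(t)$ along all solutions.
\end{lemma}

\begin{proof}
The error $v_i-T_ix$ evolves with the matrix $M_i$, so that
\begin{equation}\label{data}
v_i(t)-e^{M_i\tau}v_i(t-\tau)=T_ix(t)-e^{M_i\tau}T_ix(t-\tau).
\end{equation}
Thus the data determine $\xi(t)-e^{F_i\tau}\xi(t-\tau)$ for $i=1,2$. If $\delta(\tau)\ne0$, the difference of these vectors determines $\xi(t-\tau)$, and hence $\xi(t)$.

If $\delta(\tau)=0$, take $b\neq0$ with $e^{F_1\tau}b=e^{F_2\tau}b=:a$. Steer $(y,\xi)$ from $(0,b)$ at $t-\tau$ to $(0,a)$ at $t$ by an input that vanishes at both instants, and let $v_i(t-\tau)=0$. Then \eqref{data} gives $v_i(t)=0$. The data are those of the zero solution, although $a\ne0$.
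\end{proof}

\begin{remark}
The determinant in the proof of Theorem 1 of \cite{lv} is a nonzero constant times $\delta(\tau)$. The one in their Theorem 2 has the extra factor $|e^{\bar M_1\tau}-e^{\bar M_2\tau}|$, which never vanishes for $\tau>0$ if the auxiliary matrices $\bar M_i$ are different multiples of $I_m$. Their unknown input observer applies the same construction to a reconfigured observable pair, so our results on $\delta$ cover it. They also cover the full-order observer of \cite{engel}, with $(A_{22},A_{12},d,r)$ replaced by $(A,C,n,m)$.
\end{remark}

\subsection{Model Reconfiguration}

Let $\nu_1,\dots,\nu_r\ge1$ be the observability indices of $(A_{22},A_{12})$, whose sum is $d$. Let $J_\nu$ be the $\nu\times\nu$ matrix with ones on the subdiagonal and zeros elsewhere. By the dual of the canonical form of \cite{brunovsky}, there is a basis in which the matrices $A_{22}+LA_{12}$ are exactly those that agree with $\diag(J_{\nu_1},\dots,J_{\nu_r})$ outside the columns $\nu_1,\nu_1+\nu_2,\dots,d$. We work in this basis and call the blocks \emph{chains}.

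Up to a common similarity, the set of pairs $(F_1,F_2)$ therefore depends only on the indices. Since $(A_{22}-\sigma I,A_{12})$ has the same indices, all poles of a design can be shifted by $-\sigma$. This multiplies $\delta$ by $e^{-d\sigma\tau}$. Consequently, \emph{every design can be made admissible by a shift that preserves the sign of $\delta$}.

For $\lambda\in\R$ and $h\in\R^r$, define the row vector
\[
w(\lambda,h)=\big[\,h_1(1,\lambda,\dots,\lambda^{\nu_1-1}),~\dots,~h_r(1,\lambda,\dots,\lambda^{\nu_r-1})\,\big].
\]
Take $2d$ pairs $(\lambda_k,h^k)$ and put $w_k=w(\lambda_k,h^k)$. Split the pairs into two groups of size $d$. For group $i$, let $W_i$ have the rows $w_k$, and let $\Lambda_i$ be the diagonal matrix of the $\lambda_k$.

If $W_1$ and $W_2$ are invertible, comparing columns in $W_iF_i=\Lambda_iW_i$ shows that $F_i=W_i^{-1}\Lambda_iW_i$ is a design. Conversely, every design with distinct real poles arises in this way from its left eigenvectors. We have
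\begin{equation}\label{Delta}
\Delta(\tau):=\begin{vmatrix}w_1&e^{\lambda_1\tau}w_1\\ \vdots&\vdots\\ w_{2d}&e^{\lambda_{2d}\tau}w_{2d}\end{vmatrix}
=\pm|W_1|\,|W_2|\,\delta(\tau),
\end{equation}
with a sign independent of $\tau$. The advantage of $\Delta$ is that it does not depend on the splitting and remains defined when some $W_i$ is singular.

We say that $\lambda_k$ is \emph{attached to chain $j$} if $h^k=\ee_j$. Suppose that the poles of group $i$ are distinct. Attaching $\nu_j$ of them to chain $j$, for each $j$, makes $|W_i|$ a product of Vandermonde determinants up to sign. Hence $|W_i|$ is a nonzero polynomial in the $h^k$, and $W_i$ can be made invertible by an arbitrarily small change of these vectors.

\subsection{Observer Design}

\begin{theorem}\label{thm1}
The following statements hold.
\begin{itemize}
\item[$1^\circ$] Suppose that $r=1$ and that $F_1,F_2$ have no common pole. Let $\omega$ be the largest imaginary part of a pole. Then no $\tau\in(0,\pi/\omega)$ is exceptional, where $\pi/0=\infty$.
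\item[$2^\circ$] For any $r$, any two disjoint lists of $d$ real numbers are the poles of a design without exceptional times.
\item[$3^\circ$] Suppose that $r\ge2$. For any $\tau_0>0$ and any two disjoint sets of $d$ distinct real numbers, there is a design with these poles for which $\tau_0$ is exceptional.
\end{itemize}
\end{theorem}

The first two statements rest on a classical fact about zeros, whose proof we recall.

\begin{lemma}[cf.\ \cite{polya}]\label{lem2}
Let $p$ be a real polynomial of degree $N\ge1$, and let $\omega$ be the largest imaginary part of its roots. A nonzero real solution of $p(d/dt)\varphi=0$ has at most $N-1$ zeros, counted with multiplicity, on any compact interval shorter than $\pi/\omega$.
\end{lemma}

\begin{proof}
A linear factor of $p$ acts as $\varphi\mapsto e^{\alpha t}(e^{-\alpha t}\varphi)'$. A quadratic factor with roots $\alpha\pm \mathrm{i}\beta$ annihilates a function $\chi$ that is positive on the interval, and it acts as
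$\varphi\mapsto e^{2\alpha t}\chi^{-1}\big(e^{-2\alpha t}\chi^2(\varphi/\chi)'\big)'$.
So $p(d/dt)$ consists of $N$ differentiations, interleaved with multiplications by functions without zeros. Apply these steps to $\varphi$. The function entering the first differentiation that returns zero is a nonzero constant. At most $N-1$ differentiations precede it, and by Rolle's theorem each removes at most one zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
$1^\circ$ Let $0<\tau<\pi/\omega$, and let $z$ be a real row vector with $ze^{F_1\tau}=ze^{F_2\tau}$. Since there is one chain,
$ze^{F_it}=(\varphi_i,\varphi_i',\dots,\varphi_i^{(d-1)})$, where $\varphi_i$ is annihilated by the characteristic polynomial $p_i$ of $F_i$. The difference $\varphi_1-\varphi_2$ is annihilated by $p_1p_2$ and has $d$-fold zeros at $0$ and $\tau$. By Lemma \ref{lem2}, $\varphi_1=\varphi_2$. Since $p_1$ and $p_2$ are coprime, $\varphi_1=0$, and so $z=0$.

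$2^\circ$ Take $F_1$ and $F_2$ block diagonal, give chain $j$ exactly $\nu_j$ poles from each list, and apply $1^\circ$ to each chain.

$3^\circ$ Attach $2\nu_j$ poles to chain $j$, taking $\nu_1+1,\nu_2-1,\nu_3,\dots,\nu_r$ of them, respectively, from the first set. Then $|W_1|=0$. Up to sign, $\Delta$ is the product of the determinants \eqref{Delta} of the single chains. Each of these may be evaluated with an equal splitting of its own poles, so $1^\circ$ gives $\Delta(\tau_0)\ne0$. Perturb the vectors $h^k$ of the second set so that $|W_2|\neq0$ and $\Delta(\tau_0)$ stays nonzero.

Choose a pole of the first set that is attached to chain 1, and replace its vector by $\alpha\ee_1+\beta\ee_2$. Both $|W_1|$ and $\Delta(\tau_0)$ are linear forms in $(\alpha,\beta)$. The form $|W_1|$ vanishes at $(1,0)$. At $(0,1)$ it is a nonzero product of Vandermonde determinants. It is therefore a nonzero multiple of $\beta$. The form $\Delta(\tau_0)$ does not vanish at $(1,0)$. Thus, with $\beta=1$, some $\alpha$ gives $\Delta(\tau_0)=0$ and $|W_1||W_2|\ne0$. By \eqref{Delta}, $\tau_0$ is exceptional.
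\end{proof}

\begin{remark}
Statement $2^\circ$ replaces ``almost all $\tau$'' in \cite{lv} by ``all $\tau$'', at the same order and with gains $L_i$ that do not depend on $\tau$. Statement $3^\circ$ shows that, when $r\geq2$, no choice of distinct real poles achieves this on its own, however widely the two sets are separated.
\end{remark}

\section{The Number of Exceptional Times}\label{s3}

\subsection{Upper and Lower Bounds}

With complex poles there is no bound in terms of $d$. Indeed, for $r=1$ and $d=2$, take
\[
F_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad F_2=\begin{bmatrix}0&-\epsilon^2\\1&-2\epsilon\end{bmatrix}.
\]
At $\epsilon=0$ we get $\delta=2-2\cos\tau-\tau\sin\tau$, which changes sign infinitely often. Any finite number of these sign changes persists for small $\epsilon>0$, when the poles are separated. We therefore consider real poles, for which neither observer has an oscillatory mode.

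\begin{theorem}\label{thm2}
The following statements hold.
\begin{itemize}
\item[$1^\circ$] A design with real poles and $\delta\not\equiv0$ has at most $\frac12\big[\binom{2d}{d}-d-1\big]$ exceptional times.
\item[$2^\circ$] There are absolute constants $c>0$ and $r_0$ with the following property. For every plant with $r\ge r_0$ and every nonempty open interval $\mathcal J\subset(0,\infty)$, there is a nonempty open set of admissible designs, all with distinct, real and separated poles, each of which has at least $r^{c\log r}$ exceptional times in $\mathcal J$.
\end{itemize}
\end{theorem}

Two lemmas are needed. The first is the main step: it transfers the sign changes of a general determinant of exponentials to $\delta$.

\begin{lemma}\label{lem3}
Let $q\le r$, $\beta_k\in\R$, $a_k,b_k\in\R^s$, and
\begin{equation}\label{f}
f(\tau)=\Big|\sum_{k=1}^qe^{\beta_k\tau}a_kb_k^T\Big|.
\end{equation}
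Suppose that $K\geq1$, $0<t_0<\dots<t_K$, and $f(t_{l-1})f(t_l)<0$ for $l=1,\dots,K$. Then $\delta(t_{l-1})\delta(t_l)<0$ for $l=1,\dots,K$ on a nonempty open set of admissible designs with distinct, real and separated poles.
\end{lemma}

\begin{proof}
Let $U,V\in\R^{q\times s}$ have the rows $a_k^T,b_k^T$, and let $D=\diag(e^{\beta_k\tau})$, so that $f=|U^TDV|$. Since $f\not\equiv0$, $U$ has rank $s$. Let the columns of $Q\in\R^{q\times(q-s)}$ form a basis of $\ker U^T$. The matrix $[Q~U]$ is invertible, and
\[
\begin{bmatrix}Q^T\\U^T\end{bmatrix}\begin{bmatrix}Q&DV\end{bmatrix}
=\begin{bmatrix}Q^TQ&Q^TDV\\0&U^TDV\end{bmatrix}.
\]
Hence the determinant of $[Q~DV]$ is a nonzero constant times $f$.

Put $\mathcal I=\{1,\dots,q-s\}$ and $\tilde{\mathcal I}=\{q-s+1,\dots,q\}$. For $R>0$, choose the following $2d$ pairs.
\begin{itemize}
\item[(a)] For $k\le q$, take the pole $\beta_k$, with $h^k$ the $k$-th row of $[Q~V~0]\in\R^{q\times r}$.
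\item[(b)] Attach the poles $-R,-2R,\dots,-n_jR$ to chain $j$, where $n_j=\nu_j-1$ for $j\in\mathcal I$ and $n_j=\nu_j$ otherwise.
\item[(c)] Attach the poles $R,2R,\dots,\tilde n_jR$ to chain $j$, where $\tilde n_j=\nu_j-1$ for $j\in\tilde{\mathcal I}$ and $\tilde n_j=\nu_j$ otherwise.
\end{itemize}

Identify a vector in $\R^{2d}$ with the coefficients of polynomials $p_1,\dots,p_r,\tilde p_1,\dots,\tilde p_r$, where $p_j$ and $\tilde p_j$ have degree less than $\nu_j$. In \eqref{Delta}, divide each column that belongs to a power $\lambda^l$ by $R^l$. The row of $(\lambda,h)$ becomes the functional
\[
\sum_{j=1}^r h_j\big[p_j(\lambda/R)+e^{\lambda\tau}\tilde p_j(\lambda/R)\big].
\]
Also divide each row of type (c) by its factor $e^{\lambda\tau}$. These operations preserve the sign of $\Delta(\tau)$. For fixed $\tau>0$ and $R\to\infty$, the rows of the three types tend to
\[
\sum_jh^k_j\big[p_j(0)+e^{\beta_k\tau}\tilde p_j(0)\big],\qquad
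p_j(-l)~~(1\le l\le n_j),\qquad \tilde p_j(l)~~(1\le l\le\tilde n_j).
\]

The $2d-q$ functionals of the last two types are linearly independent and do not involve $\tau$. On their common kernel, $p_j=0$ for $j\notin\mathcal I$ and $\tilde p_j=0$ for $j\notin\tilde{\mathcal I}$. The values $p_j(0)$ for $j\in\mathcal I$ and $\tilde p_j(0)$ for $j\in\tilde{\mathcal I}$ are coordinates on this kernel. In these coordinates the first $q$ functionals have the matrix $[Q~DV]$. The limiting determinant is therefore a nonzero constant times $f(\tau)$.

Fix $R$ so large that $\Delta$ alternates in sign at $t_0,\dots,t_K$. This property survives small changes of the pairs. First make the $2d$ poles distinct. Put the $d$ largest in the first group, and then perturb the $h^k$ so that $W_1$ and $W_2$ are invertible. By \eqref{Delta}, we obtain a design with distinct, real and separated poles for which $\delta$ alternates in sign. A shift makes it admissible. All these properties are open in $(L_1,L_2)$.
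\end{proof}

\begin{lemma}[\cite{carstensen}; \cite{mulmuley}; see also \cite{gajjar}]\label{lem4}
There is $c_0>0$ such that the following holds for every sufficiently large $N$. Some directed acyclic graph with at most $N$ vertices and no parallel edges has a source, a sink and affine edge lengths $\ell_a(t)$ for which the length of a shortest source--sink path, as a function of $t\in\R$, has at least $N^{c_0\log N}$ linear pieces.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
$1^\circ$ By the Cauchy--Binet formula, $\delta$ is a linear combination of the entries of the $d$-th compound of $e^{\diag(F_1,F_2)\tau}$. It thus solves a differential equation of order $\binom{2d}d$ with real characteristic roots. By Lemma \ref{lem2}, it has at most $\binom{2d}d-1$ real zeros, counted with multiplicity. The zero at the origin has multiplicity at least $d$. The others come in pairs $\pm\tau$, because
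\[
e^{-F_1\tau}-e^{-F_2\tau}=-e^{-F_1\tau}\big(e^{F_1\tau}-e^{F_2\tau}\big)e^{-F_2\tau}.
\]

$2^\circ$ Take the graph of Lemma \ref{lem4} with $N=\lfloor\sqrt r\rfloor$. Choose one point $t_0<\dots<t_K$ in the interior of each linear piece. After an affine change of $t$, all these points lie in $\mathcal J$. The length of a path that is shortest at $t_l$ coincides with the piece containing $t_l$, so no path is shortest at two of the points. A small generic change of the constant terms of the $\ell_a$ therefore leaves a unique shortest path $P_l$ at each $t_l$, and these paths are distinct.

Give the edges independent uniform signs $\epsilon_a=\pm1$. The products of the signs along $P_{l-1}$ and $P_l$ differ with probability $1/2$. Fix signs for which they differ for at least $K/2$ values of $l$, and set
\[
f(\tau)=\sum_{P}\prod_{a\in P}\epsilon_ae^{-\kappa\ell_a(\tau)},
\]
where $P$ runs over the source--sink paths. For large $\kappa$ the term of $P_l$ dominates at $t_l$. Hence $f$ has at least $K/2$ sign changes along $t_0,\dots,t_K$.

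Let $Z(\tau)$ be the adjacency matrix with the weights $\epsilon_ae^{-\kappa\ell_a(\tau)}$. Since the graph is acyclic, $|I-Z|=1$, and $f$ is an entry of $(I-Z)^{-1}$. Thus $\pm f$ is a minor of $I-Z$. This minor has at most $N^2\le r$ entries, each a constant times a real exponential, so it has the form \eqref{f}. Lemma \ref{lem3}, applied to an alternating subsequence of the $t_l$, yields at least $(N^{c_0\log N}-1)/2$ exceptional times in $\mathcal J$. This is at least $r^{c\log r}$ for suitable $c$ and $r\geq r_0$.
\end{proof}

\begin{remark}
Turning dominant terms into real zeros is the one-variable case of Viro's patchworking, and parametric shortest paths were used to study Newton polytopes by \cite{hrubes}. The new ingredient here is Lemma \ref{lem3}. Theorem \ref{thm2} concerns the worst case. Its construction uses widely spread poles, and we make no claim about typical gains.
\end{remark}

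\subsection{The Gap Between the Two Bounds}

Let $E(d)$ be the largest number of exceptional times over all plants with $n-m=d$ and all admissible designs with distinct, real and separated poles. Separation implies $\delta\not\equiv0$ [\cite{engel}; see also Theorem \ref{thm5}]. A plant formed by $d$ double integrators with measured positions has $r=d$. Hence Theorem \ref{thm2} gives, for large $d$,
\[
d^{c\log d}\le E(d)<4^d .
\]
The next result explains why an upper bound close to the lower one should be hard to prove. Its argument adapts that of \cite{koiran} and \cite{tavenas} for the real $\tau$-conjecture.

\begin{theorem}\label{thm3}
Suppose that $E(d)\le2^{d^{o(1)}}$. Then the $N\times N$ permanent is not the determinant of a matrix of real affine forms whose size is bounded by a polynomial in $N$.
\end{theorem}

\begin{proof}
We use the following theorem of \cite{valiant}. If $g(z,\epsilon)$ has an arithmetic formula of size $S$ over $\R$, then $\sum_{\epsilon\in\{0,1\}^k}g(z,\epsilon)$ is the permanent of a matrix of size polynomial in $S+k$, whose entries are real constants or variables $z_a$. Let
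\[
f(\tau)=\sum_{j=0}^{2^k-1}(-1)^je^{4j\tau-2j^2}=e^{2\tau^2}\sum_{j=0}^{2^k-1}(-1)^je^{-2(\tau-j)^2}.
\]
Since $2\sum_{l\ge1}e^{-2l^2}<1$, the signs of $f(1),\dots,f(2^k-1)$ alternate. Writing $j=\sum_{a=0}^{k-1}\epsilon_a2^a$ gives
\[
f=\sum_{\epsilon\in\{0,1\}^k}\prod_a(1-\epsilon_a+\epsilon_az_a)\prod_{a<b}\big(1-\epsilon_a\epsilon_b+\epsilon_a\epsilon_be^{-2^{a+b+2}}\big),
\]
where $z_a=\pm\exp(2^{a+2}\tau-2^{2a+1})$, with the minus sign only for $a=0$. The summand has a formula of size $O(k^2)$.

If the permanent had determinantal representations of polynomial size, then $f=|G+\sum_az_aG_a|$ with real constant matrices of size polynomial in $k$. Splitting these into matrices of rank one gives \eqref{f} with $q\le k^\gamma$, for a fixed integer $\gamma$ and all large $k$. Lemma \ref{lem3} with $r=d=k^\gamma$ then yields $E(k^\gamma)\ge2^k-2$, which contradicts the hypothesis.
\end{proof}

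\section{Total Failure and the Separation of the Poles}\label{s4}

We say that a design \emph{fails totally} if every $\tau>0$ is exceptional. When $r=1$, Theorem \ref{thm1} excludes this as soon as the observers have no common pole. It is natural to expect the same for all $r$, and this section shows that the expectation is false.

\subsection{The Smallest Order}

\begin{lemma}\label{lem5}
If $F_1,F_2\in\R^{d\times d}$ have no common eigenvalue and $\delta\equiv0$, then $(F_1,F_2-F_1)$ is observable and $2\le\rank(F_1-F_2)\le d-1$. In particular, $d\ge3$.
\end{lemma}

\begin{proof}
An eigenvector of $F_1$ in $\ker(F_2-F_1)$ would give a common eigenvalue, so the pair is observable. If $F_1-F_2$ had rank one, $(F_1,F_2)$ would be a design for a plant with $r=1$, contrary to Theorem \ref{thm1}. Finally, $|F_1-F_2|$ is the coefficient of $\tau^d$ in the Taylor series of $\delta$, and so it vanishes.
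\end{proof}

\begin{theorem}\label{thm4}
Consider any plant with $d=3$ and $r\ge2$. Let six distinct real numbers be split into two triples. A totally failing design with these triples as the poles of $F_1$ and $F_2$ exists if and only if one of the following conditions holds.
\begin{itemize}
\item[$1^\circ$] The six numbers form three pairs with a common midpoint, and one triple contains such a pair.
\item[$2^\circ$] The six numbers are $\gamma_i+\gamma_j$, $1\le i\le j\le3$, for some real $\gamma_1,\gamma_2,\gamma_3$, and neither triple has the form $\{2\gamma_i,\gamma_i+\gamma_j,2\gamma_j\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} First let $r=3$, so that the rows $w_k\in\R^3$ in \eqref{Delta} are arbitrary.

Under $2^\circ$, give the pole $\gamma_i+\gamma_j$ the row $(\ee_i+\ee_j)^T$. Three of these six rows are dependent only if they belong to a triple $\{2\gamma_i,\gamma_i+\gamma_j,2\gamma_j\}$. Thus $W_1$ and $W_2$ are invertible. With $z_i=e^{\gamma_i\tau}$, the identities
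\[
-(z_i+z_j)+z_iz_j(z_i^{-1}+z_j^{-1})=0
\]
show that $(-z_1,-z_2,-z_3,z_1^{-1},z_2^{-1},z_3^{-1})^T$ is a null vector of the matrix in \eqref{Delta}.

Under $1^\circ$, write the poles as $\mu\pm\alpha_l$, $l=1,2,3$. Let $\gamma_1,\dots,\gamma_4$ be the numbers $(\mu\pm\alpha_1\pm\alpha_2\pm\alpha_3)/2$ with an even number of minus signs. The poles are then $\gamma_i+\gamma_j$, $1\le i<j\le4$. They label the edges of the complete graph on four vertices, and the three pairs label opposite edges. By $1^\circ$, both triples are spanning paths. Give $\gamma_i+\gamma_j$ the row $(\ee_i-\ee_j)^T$, where $\ee_4=0$. The rows of a spanning tree are independent, so $W_1$ and $W_2$ are invertible. Since
\[
(z_i-z_j)+z_iz_j(z_i^{-1}-z_j^{-1})=0,
\]
the vector with halves $(z_i-z_4)_{i\le3}$ and $(z_i^{-1}-z_4^{-1})_{i\le3}$ is a null vector. It is nonzero for $\tau>0$, because the $\gamma_i$ are distinct.

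In both cases $\delta\equiv0$. By Lemma \ref{lem5}, $F_2=F_1+LG$, where $G$ has rank two and $(F_1,G)$ is observable. The indices of this pair must be $2,1$, as are those of every plant with $d=3$ and $r=2$. Hence $(F_1,F_2)$ is also similar to a design for each such plant.

\emph{Necessity.} Order the poles as $\lambda_1>\dots>\lambda_6$, and write $x_k$ in place of $e^{\lambda_k\tau}$ in \eqref{Delta}. Laplace expansion gives
\[
\Delta=\sum_{\mathcal I}c_{\mathcal I}\prod_{k\in\mathcal I}x_k,
\]
where $\mathcal I$ runs over the triples in $\{1,\dots,6\}$. Up to sign, $c_{\mathcal I}$ is the determinant of the rows $w_k$ in $\mathcal I$ times that of the rows in the complement $\mathcal I^c$. In particular, $c_{\mathcal I}\ne0$ for the two triples of the design. Since $1+\dots+6$ is odd, the Laplace signs give $c_{\mathcal I^c}=-c_{\mathcal I}$. Adding one constant to all $x_k$ amounts to column operations and leaves $\Delta$ unchanged. Therefore
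\begin{equation}\label{rel}
\sum_{k\ne i,j}c_{ijk}=0\qquad\text{for all }i\ne j.
\end{equation}

Suppose that $\Delta$ vanishes for all $\tau>0$. The largest exponent $\lambda_1+\lambda_2+\lambda_3$ and the second largest $\lambda_1+\lambda_2+\lambda_4$ each occur once, so $c_{123}=c_{124}=0$. Then \eqref{rel} with $i=1$ gives
\begin{gather*}
c_{126}=-c_{125},\qquad c_{156}=c_{134},\qquad c_{136}=-c_{134}-c_{135},\\
c_{145}=-c_{125}-c_{134}-c_{135},\qquad c_{146}=c_{125}+c_{135}.
\end{gather*}
Thus the linear conditions found so far leave a space of dimension at most three. This space contains the independent polynomials
\begin{align*}
\Pi_1&=(x_1-x_4)(x_2-x_3)(x_5-x_6),\\
\Pi_2&=(x_1-x_2)(x_3-x_6)(x_4-x_5),\\
\Pi_3&=(x_1-x_2)(x_3-x_4)(x_5-x_6),
\end{align*}
so $\Delta$ is a nontrivial combination of them. As $\tau\to\infty$, they are asymptotic to $x_1x_2x_5$, $x_1x_3x_4$ and $x_1x_3x_5$. The last is negligible against each of the others. Hence $\lambda_2+\lambda_5=\lambda_3+\lambda_4$ and, after division by a nonzero constant, $\Delta=\Pi_1-\Pi_2+\theta\Pi_3$ for some $\theta\in\R$. This gives
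\begin{equation}\label{coef}
c_{135}=-c_{145}=\theta,\qquad c_{136}=1-\theta,\qquad c_{146}=1+\theta.
\end{equation}

Let $g_k=\lambda_k-\lambda_{k+1}>0$, so that $g_2=g_4$, and write $[a]=\sinh(a\tau/2)$. Substitute $x_i-x_j=2\sqrt{x_ix_j}\,[\lambda_i-\lambda_j]$ and use the identity $[a+c][b]-[a][b+c]=[c][b-a]$. The equation $\Delta\equiv0$ becomes
\begin{equation}\label{sinh}
[g_2]\,[g_2+g_3]\,[g_1-g_5]\equiv\theta\,[g_1]\,[g_3]\,[g_5].
\end{equation}

If $g_1=g_5$, then $\theta=0$, and the pairs with indices $16$, $25$, $34$ have a common midpoint. The triples that contain none of these pairs are $123$, $124$, $135$, $145$ and their complements. All their coefficients vanish, so $1^\circ$ holds.

If $g_1\ne g_5$, let $g$ and $G$ be the smaller and the larger of the two. Both sides of \eqref{sinh} are nonzero entire functions. On each side, the first zero on the positive imaginary axis identifies the argument of largest modulus. Cancelling these factors in turn gives
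\[
\{g_2,\,g_2+g_3,\,G-g\}=\{g,\,g_3,\,G\}
\]
as multisets, and $\theta=\operatorname{sign}(g_1-g_5)$. Comparing sums yields $g=g_2$, and then $G=g_2+g_3$.

If $g_1<g_5$, the poles $\lambda_2,\lambda_4,\lambda_5$ are the pairwise midpoints of $\lambda_1,\lambda_3,\lambda_6$. The triples excluded in $2^\circ$ are $123$, $146$, $356$, and $\theta=-1$. If $g_1>g_5$, the poles $\lambda_2,\lambda_3,\lambda_5$ are the pairwise midpoints of $\lambda_1,\lambda_4,\lambda_6$. The excluded triples are $124$, $136$, $456$, and $\theta=1$. In either case the excluded triples have zero coefficients, by \eqref{coef} and $c_{123}=c_{124}=0$. Hence $2^\circ$ holds.
\end{proof}

\begin{remark}
Let $\mathcal W\subset\R^6$ be the column space of the matrix with rows $w_k$. Total failure means that any two of the projective planes $\diag(e^{\lambda_k\tau})\mathcal W$ meet. Families of pairwise incident planes were studied by \cite{morin}, and two of the classical families suggested our constructions. Condition $1^\circ$ corresponds to one ruling of the Klein quadric, and condition $2^\circ$ to the tangent planes of the Veronese surface.
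\end{remark}

\subsection{How Far Separation Can Be Relaxed}

Separation is a condition on the ordering of the poles. For distinct real poles, list them in decreasing order and record whether each belongs to $F_1$ or $F_2$. This gives a word with $d$ ones and $d$ twos, and separation is the word $1^d2^d$.

We call the poles, now possibly complex or repeated, \emph{nearly separated} if there are simple real poles $\lambda$ of $F_1$ and $\mu$ of $F_2$ with $\lambda<\mu$, such that all other poles of $F_1$ have real part above $\mu$ and all other poles of $F_2$ have real part below $\lambda$. For distinct real poles this is the word $1^{d-1}\,2\,1\,2^{d-1}$.

\begin{theorem}\label{thm5}
The following statements hold.
\begin{itemize}
\item[$1^\circ$] For every plant, a design with separated or nearly separated poles has finitely many exceptional times.
\item[$2^\circ$] Suppose that the indices $\nu_j$ include $2,1$ or include $1,1,1$. Take any word with $d$ ones and $d$ twos, other than $1^d2^d$, $1^{d-1}\,2\,1\,2^{d-1}$ and the two words obtained from these by exchanging the letters. Then some admissible design with distinct real poles in this ordering fails totally.
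\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ$ We have $|e^{-F_1\tau}|\,\delta(\tau)=|I-e^{-F_1\tau}e^{F_2\tau}|$. This is the sum over $k=0,\dots,d$ of $(-1)^k$ times the trace of the $k$-th compound of $e^{-F_1\tau}e^{F_2\tau}$. The term $k=0$ equals $1$. Since compounds are multiplicative, the $k$-th term is an exponential polynomial whose exponents are sums of $k$ poles of $F_2$ minus sums of $k$ poles of $F_1$.

Under separation, all terms with $k\ge1$ tend to zero as $\tau\to\infty$. Under near separation and for $k\ge2$, the poles in an exponent can be matched so that $\mu$ is not matched with $\lambda$. The exponent then has negative real part. For $k=1$, the only exponent without negative real part is $\mu-\lambda$, and its coefficient is constant because both poles are simple. The sum is therefore $1+\kappa e^{(\mu-\lambda)\tau}+o(1)$ for some $\kappa\in\R$. In both cases $\delta(\tau)\ne0$ for all large $\tau$. Being entire, $\delta$ has finitely many positive zeros.

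$2^\circ$ First let $d=3$, and consider the lists
\[
(-1,-2,-3,-4,-5,-7),\qquad(-1,-3,-4,-5,-6,-7).
\]
The first consists of $-1,-3,-7$ and their midpoints, and the second of $-1,-5,-7$ and their midpoints. In terms of positions, condition $2^\circ$ of Theorem \ref{thm4} holds for every splitting of the first list except $123|456$, $124|356$ and $146|235$. It holds for every splitting of the second except $123|456$, $124|356$ and $136|245$. So every word other than $111222$, $112122$, $221211$ and $222111$ occurs in a totally failing design. Call these four words \emph{safe}.

An \emph{inversion} of a word is a pair of positions in which a two precedes a one. Among words with three ones and three twos, the safe ones are exactly those with $0$, $1$, $8$ or $9$ inversions.

For general $d$, suppose that every subword formed by three ones and three twos is safe. Replacing one selected letter by another of the same kind changes the number of inversions by at most three, and such replacements connect all selections. Hence either all these subwords have at most one inversion, or all have at least eight. In the first case the whole word has at most one inversion, since any two inversions lie in a common subword. It is then $1^d2^d$ or $1^{d-1}\,2\,1\,2^{d-1}$. The second case is the same with the letters exchanged.

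The given word therefore contains a subword that is not safe. Realize this subword by a totally failing design on the chains with indices $2,1$ or $1,1,1$. Insert $2d-6$ further distinct real poles in the positions required by the word, and assign them to the remaining chains by block diagonal gains. The determinant $\delta$ has a factor that vanishes identically. A shift makes the design admissible.
\end{proof}

\begin{remark}
For a generic pair $(A,C)$, we have $r=\min(m,d)$ and the indices differ by at most one. The hypothesis of $2^\circ$ thus holds generically when $d\ge3$ and $m>n/3$. For these plants, the assumption of \cite{engel} and \cite{lv} is one interchange away from the weakest ordering condition that is valid for all gains. Total failure does require special gains. By Theorem \ref{thm1}, the same poles can always be used in a design without exceptional times.
\end{remark}

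\begin{example}
Consider two double integrators with measured positions, so that $A_{12}=I_2$ and the other blocks of $A$ vanish. Let
\[
M_1=\diag(-1,-2),\quad M_2=\diag(-3,-4),\quad X_1=I_2,\quad X_2=\begin{bmatrix}1&1\\9&7\end{bmatrix}.
\]
Then $T_i=[M_iX_i~~X_i]$ and $H_i=-M_i^2X_i$ satisfy \eqref{obs}. The design is admissible, and its poles are real and separated. With $z=e^{-\tau}$,
\[
\big|X_2e^{M_1\tau}-e^{M_2\tau}X_2\big|=z^3(1-z)^2(2z-1)(2-z).
\]
Hence $\tau=\ln2$ is exceptional. This attains the upper bound of Theorem \ref{thm2} for $d=2$.
\end{example}

\begin{example}
Let $C=[I_2~0]$, $M_1=\diag(-1,-3,-7)$, $M_2=\diag(-2,-5,-4)$, and
\[
A=\begin{bmatrix}0&0&1&-1&0\\0&0&0&1&-1\\-1&0&-1&0&0\\1&-1&0&-3&0\\0&1&0&0&-7\end{bmatrix},\quad
H_1=\begin{bmatrix}-1&0\\1&-1\\0&1\end{bmatrix},\quad
H_2=\begin{bmatrix}-2&-1\\1&-10\\-13&-11\end{bmatrix}.
\]
The pair $(A,C)$ is observable, and none of the six poles is an eigenvalue of $A$. The Sylvester equations give
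\[
T_1=\begin{bmatrix}0&I_3\end{bmatrix},\qquad
T_2=\begin{bmatrix}-1&0&1&1&0\\0&-2&0&1&1\\-3&-3&1&0&1\end{bmatrix}.
\]
Here $X_1=I_3$, and the matrix $X_2$ formed by the last three columns of $T_2$ has determinant $2$. Every requirement of \cite{lv} except separation is met, and the poles are distinct. Nevertheless,
\[
\big(X_2e^{M_1\tau}-e^{M_2\tau}X_2\big)\begin{bmatrix}1&e^{\tau}&e^{3\tau}\end{bmatrix}^T=0\qquad\text{for all }\tau .
\]
Each observer converges exponentially, but the pair cannot be used at any preset time.
\end{example}

\section{Conclusion}\label{s5}

We have examined the preset times that the pairwise observer structure leaves out. For distinct real poles, they can always be removed by a decoupled choice of gains, and they are absent for all gains exactly when $r=1$. With real separated poles their number can grow faster than any polynomial in $r$. Without separation they can fill the whole half-line, and for the plants of Theorem \ref{thm5} only one interchange of poles can be allowed for all gains. The exact growth of $E(d)$, the growth for fixed $r\ge2$, and the classification of totally failing pole sets for $d\ge4$ remain open.

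\end{document}
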